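\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Destabilization by Queues in a Coupled PDE-ODE Production System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study production networks in which advection equations (PDE) are coupled through queues (ODE) and a linear feedback law. We ask whether the queues can destabilize a network that, without them, is exponentially stable for all processing velocities. For steady states below capacity, they cannot if there is only one queue, or if at most one row of the inflow matrix has negative entries. For general real inflow matrices they can. Two queues sustain a periodic oscillation in a network of at most 32 processors with equal velocities. A larger network, with more queues, has periodic solutions of fixed amplitude for an open set of velocities of full measure. The mechanism is that a queue can move energy between frequencies at an arbitrarily small loss.
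\end{abstract}

\section{Introduction}

In fluid models of production, goods move through each processing unit according to a conservation law \cite{ADR}. The units are linked by queues, which store whatever exceeds the capacity of the next unit \cite{DGHP}. Baumgärtner, Göttlich and Knapp \cite{BGK} studied the feedback stabilization of this PDE-ODE system for serial lines, coupling inflows to outflows by a matrix $G$. They observed that their Lyapunov function can increase under linear feedback while queues are filled, and designed a mixed feedback law for that phase. The queues are expected to vanish for large times, and the stability condition then becomes a matrix inequality of the queue-free theory \cite[Remark 4.1]{BGK}.

This raises the question whether the effect of the queues is always transient. \emph{If a feedback law stabilizes the queue-free network for every choice of velocities, can the queues keep the network from settling?} A negative answer looks plausible. An initially empty queue only postpones material, and it never increases the $L^2$-norm of a deviation from the steady state.

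Without queues, stability for all velocities is equivalent to Silkowski's condition $\rho_0(G)<1$, see \cite{BC,HVL}. Diagonal quadratic Lyapunov functions need the stronger condition $\rho_2(G)<1$. The two numbers agree for up to five equations and can differ for six \cite{CBA,Troeng}. For nonlinear boundary couplings without memory, global stability has recently been proved under contraction conditions \cite{BCH}. The closest negative result is due to Coron and Nguyen \cite{CN}: if the velocities depend on the state, $\rho_0(G)<1$ does not imply exponential stability in $C^1$. Their argument concerns the derivatives of small solutions and does not produce a lasting oscillation. In robust control, the analogue of $\rho_2(G)<1$ is necessary for stability against all time-varying diagonal contractions \cite{MT,Shamma}. There the perturbation can be tailored to the system, whereas a queue is time-invariant and has a single parameter. Instabilities are also known in queueing networks where several flows compete for a server \cite{AS,KS}. The present model has one product and no scheduling.

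We show that the answer depends on the network. The condition $\rho_0(G)<1$ remains sufficient if there is one queue, or if the routing is nonnegative and one inflow is controlled (Theorem \ref{theo:stable}). With two queues it is no longer sufficient (Theorem \ref{theo:two}). Our main result, Theorem \ref{theo:generic}, shows that the failure needs no tuning of the velocities: one network with $\rho_0(G)<1$ has periodic solutions of fixed amplitude for almost all velocities. To our knowledge, these are the first examples of this kind. Their inflow matrices have negative entries in several rows, as they must.

Section \ref{sec:model} introduces the model, and Section \ref{sec:stable} treats the networks that remain stable. In Section \ref{sec:unstable} we show how a queue converts one periodic signal into another and use this to construct the oscillating networks.

\section{Model Equations and Basic Estimates}
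\label{sec:model}

We use the model of \cite{BGK,DGHP} in flux form. Processor $e\in\{1,\dots,m\}$ occupies $[0,l]$ and has velocity $v_e>0$ and capacity $\mu_e\in(0,\infty]$. With $\Lambda=\operatorname{diag}(v_1,\dots,v_m)$, the fluxes $f$ and the queue loads $q$ satisfy
\begin{subequations}\label{eq:model}
\begin{gather}
\partial_tf+\Lambda\partial_xf=0,\qquad f(t,0)=g_{out}(t),\qquad \partial_tq=g_{in}-g_{out},\\
g_{out,e}=\begin{cases}\min\{g_{in,e},\mu_e\},&q_e=0,\\ \mu_e,&q_e>0,\end{cases}
\qquad g_{in}(t)=z+G\big(f(t,l)-z\big).
\end{gather}
\end{subequations}
Here $G\in\R^{m\times m}$ is the inflow matrix, and $f\equiv z$, $q\equiv0$ is the desired steady state. We always assume that the \emph{margins} $b_e=\mu_e-z_e$ are positive. If $b_e=\infty$, processor $e$ \emph{has no queue} and $q_e\equiv0$. The set of processors with a queue is denoted by $J$. The initial data are $f_0\in L^2((0,l);\R^m)$ and $q_e(0)\geq0$ for $e\in J$. As in \cite[Definition 3.1]{BGK}, fluxes are real-valued. We return to their sign in Remark \ref{rem:physical}.

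Let $\tau_e=l/v_e$ be the transit times, and set $a=g_{in}-z$ and $d=g_{out}-z$. Then $f_e(t,x)=z_e+d_e(t-x/v_e)$, where $f_0$ prescribes $d_e$ on $(-\tau_e,0)$. We call $a_e$ the \emph{inflow} and $d_e(\cdot-\tau_e)$ the \emph{outflow} of processor $e$. System \eqref{eq:model} consists of
\begin{equation}\label{eq:delay}
a_e(t)=\sum_{j=1}^mG_{ej}\,d_j(t-\tau_j),
\end{equation}
the identity $d_e=a_e$ for $e\notin J$, and for each $e\in J$ (omitting the index)
\begin{equation}\label{eq:queue}
\dot q=a-d,\qquad q\geq0,\qquad d\leq b,\qquad q\,(b-d)=0\qquad\text{a.e.}
\end{equation}
Since $q$ is absolutely continuous, $d=a$ almost everywhere on $\{q=0\}$. The unique solution of \eqref{eq:queue} is given by the classical reflection formula
\begin{equation}\label{eq:reflection}
q(t)=\max\Big\{q(0)+\int_0^t(a-b),\ \max_{0\leq r\leq t}\int_r^t(a-b)\Big\}.
\end{equation}
Hence \eqref{eq:model} has a unique global solution, obtained in steps of length $\min_e\tau_e$.

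\begin{lem}\label{lem:queue}
Let $(a,d,q)$ and $(a',d',q')$ solve \eqref{eq:queue} on $[0,T]$. Then
\begin{align}
\int_0^Td^2+2b\,q(T)&\leq\int_0^Ta^2+2b\,q(0),\label{eq:L2}\\
\int_0^T|d-d'|&\leq\int_0^T|a-a'|+|q(0)-q'(0)|.\label{eq:L1}
\end{align}
For $c,\omega>0$, the triple $\big(c\,a(\omega t),c\,d(\omega t),c\,q(\omega t)/\omega\big)$ solves \eqref{eq:queue} with margin $cb$.
\end{lem}

\begin{proof}
Almost everywhere $d=a$ or $d=b$, so $a^2-d^2=(a-d)^2+2b\dot q$. This gives \eqref{eq:L2}.

For \eqref{eq:L1} we use the comparison argument of \cite{CT}. If $a\leq a'$ and $q(0)\leq q'(0)$, then $q\leq q'$ by \eqref{eq:reflection}. Where $q'>0$ we have $d'=b\geq d$, and where $q'=0$ we have $d'=a'\geq a=d$. Integrating $d'-d=a'-a-(\dot q'-\dot q)$ proves \eqref{eq:L1} in this case. In general, compare both solutions with the one for the data $\min\{a,a'\}$ and $\min\{q(0),q'(0)\}$. The last claim follows by substitution.
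\end{proof}

If $a$ is periodic with mean zero, \eqref{eq:queue} has exactly one periodic solution, $q(t)=\max_{r\leq t}\int_r^t(a-b)$. We write $d=Q_ba$ and $Q_\infty a=a$. The map $Q_b$ commutes with translations and preserves mean zero. By \eqref{eq:L1} with $T\to\infty$, it is nonexpansive in the $L^1$-norm over one period.

\section{Feedback Stabilization in the Presence of Queues}
\label{sec:stable}

\subsection{Stability Conditions}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$-norm of a function or the spectral norm of a matrix. The distance from the steady state is measured by
\[
E(t)=\|f(t,\cdot)-z\|^2+\sum_{e\in J}q_e(t).
\]

\begin{defi}\label{defi:stable}
System \eqref{eq:model} is \emph{stable} if there is $C>0$ such that every solution satisfies
\[
E(t)\leq C\,E(0)\exp\Big(-\frac{t}{C(1+E(0))}\Big),\qquad t\geq0.
\]
\end{defi}

This differs from \cite[Definition 3.1]{BGK} in two ways. The load enters linearly, because releasing a small load $q$ creates a flux deviation whose squared norm is of order $q$. The rate depends on $E(0)$, because a queue with $g_{in,e}\geq0$ drains at a rate of at most $\mu_e$.

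With $\rho$ the spectral radius, let
\[
\rho_0(G)=\max_\Delta\rho(\Delta G),\qquad \rho_2(G)=\inf_D\|DGD^{-1}\|,
\]
where $\Delta$ runs over the unitary diagonal and $D$ over the positive diagonal matrices. Both numbers are invariant under transposition, and $\rho_0\leq\rho_2$. We use two known results.
\begin{enumerate}
\item If $\rho_0(G)<1$, the system without queues is exponentially stable in $L^2$ for all transit times. For rationally independent transit times this condition is also necessary (Silkowski; see \cite[Chapter 9, Theorem 6.1]{HVL} and \cite[Section 1]{CN}).
\item The value of $\rho_0(G)$ does not change if all complex diagonal $\Delta$ with $\|\Delta\|\leq1$ are admitted \cite{Doyle}. Equivalently, for $r>0$,
\begin{equation}\label{eq:rho0}
\rho_0(G)\geq r\iff\text{some }\xi\in\C^m\setminus\{0\}\text{ satisfies }|(G\xi)_e|\geq r|\xi_e|\text{ for all }e.
\end{equation}
\end{enumerate}
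For $\rho_2$, a standard duality argument gives a similar statement with vectors in place of complex numbers. Matrices act on lists $y=(y_1,\dots,y_m)$ of vectors by $(Gy)_e=\sum_jG_{ej}y_j$.

\begin{lem}\label{lem:dual}
There are $y_1,\dots,y_m\in\R^m$, not all zero, with $|(Gy)_e|\geq\rho_2(G)|y_e|$ for all $e$.
\end{lem}

\begin{proof}
Let $r=\rho_2(G)$. The diagonals of $GXG^T-r^2X$, for $X\succeq0$ with $\tr X=1$, form a compact convex set. If this set missed the nonnegative orthant, separation would give a diagonal $P\succeq0$ with $G^TPG\prec r^2P$. The inequality would persist for $P+\epsilon I$ with small $\epsilon>0$, giving $\rho_2(G)<r$. So one of the diagonals is nonnegative, and we take vectors whose Gram matrix is the corresponding $X$.
\end{proof}

\subsection{Stabilizing Feedback Laws}

\begin{theo}\label{theo:stable}
System \eqref{eq:model} is stable, for all velocities and all positive margins, in each of the following cases:
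\begin{enumerate}
\item[(a)] $\rho_2(G)<1$;
\item[(b)] $\rho_0(G)<1$ and at most one row of $G$ has negative entries;
\item[(c)] $\rho_0(G)<1$ and at most one processor has a queue.
\end{enumerate}
\end{theo}

\begin{proof}
\emph{Step 1: (b) implies (a).} For nonnegative matrices this is known, see \cite{CS}. Let all columns of $H=G^T$ except the first be nonnegative, and suppose $\rho_2(H)\geq1$. Take $y$ from Lemma \ref{lem:dual} for $H$. Choose a unit vector $\mathbf n$ with $y_1\in\R\mathbf n$, decompose $y_e=\alpha_e\mathbf n+y_e^\perp$ orthogonally, and set $\xi_e=\alpha_e+i|y_e^\perp|$. Since $y_1^\perp=0$,
\[
\operatorname{Re}(H\xi)_e=\mathbf n^T(Hy)_e,\qquad
\operatorname{Im}(H\xi)_e=\sum_{j\geq2}H_{ej}|y_j^\perp|\geq|(Hy)_e^\perp|.
\]
Thus $|(H\xi)_e|\geq|(Hy)_e|\geq|y_e|=|\xi_e|$ for all $e$, which contradicts $\rho_0(H)<1$.

\emph{Step 2: a matrix inequality.} In case (a), let $p_e=D_{ee}^2$, where $\|DGD^{-1}\|<1$. In case (c), let $p_e=1$. For $\xi\in\C^m$ define
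\[
A(\xi)=\sum_{e\in J}p_e\big(|(G\xi)_e|^2-|\xi_e|^2\big),\qquad
B(\xi)=\sum_{e\notin J}\big(|(G\xi)_e|-|\xi_e|\big)^2.
\]
If $\xi\neq0$ and $B(\xi)=0$, then $A(\xi)<0$. In case (a) this holds because then $A(\xi)=|DG\xi|^2-|D\xi|^2$, and in case (c) it follows from \eqref{eq:rho0}. By compactness of the unit sphere, there are $K,\epsilon>0$ with
\begin{equation}\label{eq:AB}
\epsilon|\xi|^2\leq KB(\xi)-A(\xi),\qquad\xi\in\C^m.
\end{equation}

\emph{Step 3: an integral estimate.} Fix $T>0$. We define $y:\R\to\R^m$ together with
\[
u_e(t)=\sum_jG_{ej}y_j(t-\tau_j),\qquad r_e(t)=\sum_jG_{ej}d_j(t-\tau_j)\mathbf 1_{[0,\tau_j)}(t).
\]
Let $y=0$ for $t<0$ and $y=d$ on $[0,T]$. For $t>T$, let $y_e=0$ if $e\in J$, and $y_e=u_e+r_e$ otherwise. Then $a=u+r$ on $[0,T]$, and $y_e=u_e+r_e$ on all of $\R$ for $e\notin J$.

For large $t$, the components outside $J$ solve the queue-free system for a principal submatrix of $G$. This submatrix has $\rho_0<1$ by \eqref{eq:rho0}, so $y\in L^2(\R)$. We insert $\xi_j=\exp(-i\omega\tau_j)\hat y_j(\omega)$ into \eqref{eq:AB} and integrate over $\omega$. Plancherel's theorem and \eqref{eq:L2} give
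\begin{align*}
\epsilon\|y\|^2&\leq K\|r\|^2+\sum_{e\in J}p_e\big(\|y_e\|^2-\|u_e\|^2\big)\\
&\leq K\|r\|^2+\sum_{e\in J}p_e\big(2\|u_e\|\|r_e\|+\|r_e\|^2+2b_eq_e(0)\big).
\end{align*}
Here $\|u\|\leq\|G\|\|y\|$, and $\|r\|^2$ is at most a constant times $E(0)$. Young's inequality and $T\to\infty$ yield $\int_0^\infty|d|^2\leq C_0E(0)$.

\emph{Step 4: decay.} Step 3, \eqref{eq:delay} and \eqref{eq:L2} bound both $\sup_tE(t)$ and $\int_0^\infty\|f-z\|^2dt$ by a constant times $E(0)$. Since $d_e=b_e$ on $\{q_e>0\}$, this set has measure at most $C_0E(0)/b_e^2$. Therefore, for some $C_1\geq1$,
\[
E(t)\leq C_1E(0),\qquad\int_0^\infty E\leq C_1(1+E(0))E(0).
\]
We conclude by Datko's argument \cite{Datko}. Let $M=C_1(1+C_1E(0))$. Restarting at time $t$ gives $\int_t^\infty E\leq ME(t)$, hence $\int_t^\infty E\leq ME(0)\exp(-t/M)$. For $t\geq M$ it follows that
\[
E(t)\leq\frac{C_1}{M}\int_{t-M}^tE\leq C_1E(0)\exp(1-t/M).
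\]
The final bound also holds for $t\leq M$.
\end{proof}

\begin{rem}
Case (b) covers any network with nonnegative routing and one controlled inflow. For a serial line with $g_{in,1}=z_1+\sum_e\kappa_e(f_e(t,l)-z_e)$ we have $\det(I-\Delta G)=1-\sum_e\kappa_e\Delta_{11}\cdots\Delta_{ee}$. So $\rho_0(G)<1$ means $\sum_e|\kappa_e|<1$. In particular, the queueing effects seen in \cite{BGK} under linear feedback with $0<\kappa<1$ are transient.
\end{rem}

\section{Destabilization by Queues}
\label{sec:unstable}

Each frequency of a signal is described by one complex number, as in \eqref{eq:rho0}. A signal with several frequencies is a vector, as in Lemma \ref{lem:dual}. Transport keeps the frequencies apart, so the queue-free system is governed by $\rho_0$. We now show that queues can exchange energy between frequencies almost without loss.

\subsection{Conversion of Periodic Signals}

Fix an integer $n\geq3$. Let $V$ be the space of $n$-periodic functions with mean zero that are constant on each interval $[j,j+1)$. We call them \emph{signals} and identify them with the zero-sum vectors in $\R^n$. The delay $Sy=y(\cdot-1)$ is orthogonal on $V$, and $S^n=I$. Unless stated otherwise, transit times equal $1$, so a processor with inflow $a$ has outflow $SQ_ba$.

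For a matrix $M$ and a list $s=(s_1,\dots,s_r)$ of signals, we set
\[
\overline M=\frac1n\sum_{j=0}^{n-1}S^jMS^{-j},\qquad\Gamma(s)=\sum_is_is_i^T.
\]
The matrix $\overline{yy^T}$ records the energy of $y$ at each frequency. Part (ii) of the next lemma says that a queue can produce any change of these energies that lowers their sum.

\begin{lem}\label{lem:gram}
\begin{enumerate}
\item[(i)] Let $M$ be symmetric on an $S$-invariant subspace $V'\subset V$, with $\overline M=0$. Then $M=\Gamma(s)-\Gamma(Ss)$ for a list $s$ of at most $n-1$ signals in $V'$.
\item[(ii)] Let $M$ be symmetric on $V$, with $\tr M>0$. Then there are $b\in(0,\infty)$ and $a,d\in V$ with $d=Q_ba$ and $\overline{aa^T-dd^T}=\overline M$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $P=KI-\frac1n\sum_{j=0}^{n-1}jS^jMS^{-j}$ on $V'$. Then $P-SPS^{-1}=M-\overline M=M$. For large $K$ we have $P\succeq0$, so $P=\Gamma(s)$ by the spectral theorem.

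(ii) Let $\delta_0,\dots,\delta_{n-1}$ be the unit vectors and $\chi=\delta_0-\delta_1$. The shifts of $\chi$ span $V$, so $L=\overline{\chi\chi^T}$ is invertible on $V$. It commutes with $S$ and has trace $2$. Put
\[
\epsilon=\sqrt{\tfrac12\tr M},\qquad N=\overline M-\epsilon^2L,\qquad y=\tfrac12NL^{-1}\chi.
\]
Since $NL^{-1}$ commutes with $S$, we get $\overline{y\chi^T+\chi y^T}=N$. As $\tr N=0$, it follows that $\chi^Ty=0$, that is, $y_0=y_1$.

Next let $\psi=\delta_0+\delta_1-\frac2n\mathbf 1\in V$. The matrices $\delta_0\delta_0^T-\delta_1\delta_1^T$ and $\mathbf 1\chi^T$ have average zero, so $\overline{\psi\chi^T+\chi\psi^T}=0$. Set
\[
d=\epsilon^{-1}(y+K\psi),\qquad b=d_0=d_1,\qquad a=d+\epsilon\chi.
\]
For large $K$, the number $b$ is positive and is the largest entry of $d$. Under the inflow $a$, the queue grows from $0$ to $\epsilon$ on $[0,1]$, returns to $0$ on $[1,2]$, and is empty on $[2,n]$. Hence $Q_ba=d$. Finally, $\overline{aa^T-dd^T}=N+\epsilon^2L=\overline M$.
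\end{proof}

Combining both parts, we can turn a signal into any signal of smaller norm. The last step of the proof is Douglas' factorization argument \cite{Douglas}, used as in Nevanlinna--Pick interpolation \cite{AM}.

\begin{lem}\label{lem:convert}
Let $u,w\in V$ with $|w|<|u|$. There are at most $n$ processors, exactly one of which has a queue, a list $s$ of inflows in $V$ for these processors with outflows $s'$ in $V$, and a real square matrix $W$ such that
\begin{equation}\label{eq:convert}
(w,s)=W(u,s'),\qquad\|W\|<1.
\end{equation}
If $\overline{uu^T}\succeq\gamma^2\,\overline{ww^T}$ for some $\gamma>1$, the same holds with at most $n-1$ processors and no queue.
\end{lem}

\begin{proof}
Choose $\delta>0$ such that $M=uu^T-ww^T-\delta I$ has positive trace on $V$. Take $a,d,b$ from Lemma \ref{lem:gram}(ii). Then $M-aa^T+(Sd)(Sd)^T$ has average zero, so by part (i) it equals $\Gamma(\tilde s)-\Gamma(S\tilde s)$ for some $\tilde s$. With $s=(a,\tilde s)$ and $s'=(Sd,S\tilde s)$ we obtain
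\[
\Gamma(u,s')-\Gamma(w,s)=\delta I\succ0\quad\text{on }V'=V.
\]
Under the additional assumption, let $V'$ instead be the range of $\overline{uu^T}$, which contains $u$ and $w$. Apply part (i) to $uu^T-ww^T-\overline{uu^T-ww^T}$ and set $s'=Ss$. Then
\[
\Gamma(u,s')-\Gamma(w,s)=\overline{uu^T-ww^T}\succ0\quad\text{on }V'.
\]
In both cases $\Gamma(w,s)\preceq\kappa^2\Gamma(u,s')$ for some $\kappa\in(0,1)$. Therefore the linear map
\[
\big(\eta^Tu,(\eta^Ts_i')_i\big)\longmapsto\big(\eta^Tw,(\eta^Ts_i)_i\big),\qquad\eta\in V',
\]
is well defined and has norm at most $\kappa$. Let $W$ be its extension by zero on the orthogonal complement of its domain.
\end{proof}

\subsection{Networks with Two Queues}

Lemma \ref{lem:convert} suggests replacing each processor by a group of processors that cannot amplify its inflow.

\begin{defi}
Let $G_0\in\R^{m_0\times m_0}$. Add finitely many auxiliary processors, and divide all processors into $m_0$ groups, each containing one original processor. A \emph{contractive extension} of $G_0$ is a matrix $G=W(G_0\oplus I)$, where $I$ acts on the auxiliary processors, $W$ is real and block diagonal with respect to the groups, and $\|W\|<1$.
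\end{defi}

Without queues, all these extensions are stable as soon as $\rho_0(G_0)\leq1$. With queues, the exact threshold is given by $\rho_2$.

\begin{theo}\label{theo:threshold}
\begin{enumerate}
\item[(i)] If $\rho_0(G_0)\leq1$, every contractive extension $G$ satisfies $\rho_0(G)<1$.
\item[(ii)] If $\rho_2(G_0)\leq1$, every contractive extension is stable for all velocities and margins.
\item[(iii)] If $\rho_2(G_0)>1$, some contractive extension has a non-constant periodic solution, for equal velocities and suitable margins with at most one queue per group.
\end{enumerate}
\end{theo}

\begin{proof}
(i) Let $\|W\|<\kappa<1$, and suppose $|(G\xi)_j|\geq|\xi_j|$ for all $j$. Denote by $\xi^0$ the original components of $\xi$ and by $\zeta_e$ the auxiliary components in group $e$. Summing squares over this group gives
\[
|\xi^0_e|^2+|\zeta_e|^2\leq\kappa^2\big(|(G_0\xi^0)_e|^2+|\zeta_e|^2\big).
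\]
Hence $|(G_0\xi^0)_e|\geq\kappa^{-1}|\xi_e^0|$ for all $e$, and $\xi^0=0$ by \eqref{eq:rho0}. Then every $\zeta_e$ vanishes too.

(ii) Extend a positive diagonal matrix $D_0$ to a diagonal matrix $D$ that is constant on groups. Then $DGD^{-1}=W(D_0G_0D_0^{-1}\oplus I)$. So $\rho_2(G)\leq\|W\|<1$, and Theorem \ref{theo:stable} applies.

(iii) Let $n=m_0+2$. By Lemma \ref{lem:dual} there are $y_e\in V$, not all zero, such that $u_e=S(G_0y)_e$ satisfies $|u_e|\geq\rho_2(G_0)|y_e|$. If $y_e\neq0$, Lemma \ref{lem:convert} for the pair $(u_e,y_e)$ provides the auxiliary processors of group $e$, lists $s^{e},s'^{e}$ and the block $W_e$. If $y_e=0$, take no auxiliary processors and $W_e=0$.

Give the original processors no queues and the inflows $y_e$, and give the auxiliary ones the inflows $s^e$. Applied to the resulting outflows, $G_0\oplus I$ yields $(u_e,s'^e)$ in group $e$. The block $W_e$ maps this list to the inflows $(y_e,s^e)$. Thus \eqref{eq:delay} holds.
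\end{proof}

To reduce the number of queues to two, we need a convenient instance of the gap between $\rho_0$ and $\rho_2$ found in \cite{CBA}, see also \cite{Troeng}. Let
\[
U^T=\frac12\begin{pmatrix}1&0&1&1&0&1\\1&1&0&-1&1&0\\0&1&1&0&-1&-1\end{pmatrix},\qquad\Pi=UU^T.
\]
Since $U^TU=I$, the matrix $\Pi$ is an orthogonal projection. It has the following property:
\begin{equation}\label{eq:flat}
\xi\in\C^6,\quad\Pi\xi=\xi,\quad|\xi_1|=\dots=|\xi_6|\qquad\Longrightarrow\qquad\xi=0.
\end{equation}
Indeed, write $\xi=U\zeta$. The equalities $|\zeta_i+\zeta_j|=|\zeta_i-\zeta_j|$ say that $\zeta_1,\zeta_2,\zeta_3$ are pairwise orthogonal in $\C\cong\R^2$. The three sums $|\zeta_i|^2+|\zeta_j|^2$ agree, so the $\zeta_i$ have equal length. In a plane this forces $\zeta=0$.

For signals, the analogue of \eqref{eq:flat} fails. From now on $n=5$. Define $Y_1,Y_2,Y_3\in V$ and $y_1,\dots,y_6\in V$ by
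\begin{equation}\label{eq:signals}
Y_k(j)=\cos\frac{2\pi j}5+\sqrt2\cos\Big(\frac{4\pi j}5+\frac{2\pi k}3\Big),\qquad y=UY.
\end{equation}
Then $\Pi y=y$. The squared amplitudes of the two harmonics of $y_e$ are $(A_e,B_e)=(1,\frac12)$ for $e\leq3$ and $(A_e,B_e)=(0,\frac32)$ for $e\geq4$. Consequently,
\begin{equation}\label{eq:spectra}
\big(\overline{y_ey_e^T}\big)_{jj'}=\frac{A_e}2\cos\frac{2\pi(j-j')}5+\frac{B_e}2\cos\frac{4\pi(j-j')}5,\qquad|y_e|^2=\frac{15}4\quad\text{for all }e.
\end{equation}

\begin{theo}\label{theo:two}
There is a network with $m\leq32$ processors, exactly two queues and $\rho_0(G)<1$ that has the following properties.
\begin{enumerate}
\item[(i)] For equal velocities, it has a non-constant periodic solution.
\item[(ii)] For all rationally independent transit times, it is not locally exponentially stable in $L^2$. That is, for any $C,\nu,\delta>0$, some solution with $q(0)=0$ and $\|f_0-z\|\leq\delta$ violates $\|f(t,\cdot)-z\|\leq C\exp(-\nu t)\|f_0-z\|$ at some time $t$.
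\end{enumerate}
\end{theo}

\begin{proof}
(i) Let $(G_*\xi)_e=(\Pi\xi)_{e+1}$, with indices modulo $6$. Suppose $|(G_*\xi)_e|\geq|\xi_e|$ for all $e$. Since $|G_*\xi|=|\Pi\xi|\leq|\xi|$, we get $\Pi\xi=\xi$ and $|\xi_{e+1}|=|\xi_e|$, so $\xi=0$ by \eqref{eq:flat}. Hence $\rho_0(G_*)<1$, and we can choose $\gamma>1$ such that $G_0=\gamma G_*$ satisfies $\rho_0(G_0)\leq1$.

We repeat the construction of Theorem \ref{theo:threshold}(iii) with the signals \eqref{eq:signals}. Here $u_e=\gamma Sy_{e+1}$. By \eqref{eq:spectra}, we have $|u_e|>|y_e|$ for all $e$, and $\overline{u_eu_e^T}=\gamma^2\,\overline{y_ey_e^T}$ for $e=1,2,4,5$. So by Lemma \ref{lem:convert} only groups $3$ and $6$ need a queue, and $m\leq6+4\cdot4+2\cdot5=32$. Theorem \ref{theo:threshold}(i) gives $\rho_0(G)<1$. Any other common transit time is covered by rescaling time.

(ii) Let $(a^*,d^*,q^*)$ be the periodic solution for unit transit times. We place short, compressed copies of it on the backward characteristics from a time $T$. As in \cite{CN}, rational independence keeps the copies apart.

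Choose $T>0$ such that the distinct numbers $t_k=T-k\cdot\tau$, $k\in\mathbb N_0^m$, are all nonzero, and write $|k|_1=\sum_jk_j$. For small $h>0$ and large $\omega$, take $q(0)=0$ and
\[
d_e(t_k+t)=d^*_e(\omega t-|k|_1)\quad\text{for }0<t<h,\quad\text{whenever }-\tau_e<t_k<0,
\]
with $d_e=0$ elsewhere on $(-\tau_e,0)$. Then $\|f_0-z\|^2\leq C_2(1+T)^mh$, where $C_2$ is independent of $T,h,\omega$.

We claim that for small $h$, uniformly in $\omega$, all queues are empty at every positive $t_k$. Let $Z$ be the finite set of numbers $t_k+k'\cdot\tau\leq T$ with $-\max_e\tau_e<t_k<0$ and $k'\in\mathbb N_0^m$. It contains every positive $t_k$. Suppose the queues are empty at a positive $r\in Z$ and receive a pulse of height at most $K$ supported in $[r,r+Kh]$. The load of queue $e$ stays below $K^2h$ and afterwards drains at rate $b_e$. So the pulse leaving the queues has the same form, with a larger constant that is independent of $h$ and $\omega$. By \eqref{eq:delay}, it causes new pulses only at the times $r+\tau_j$, which lie in $Z$ or beyond $T$. Induction along $Z$ proves the claim, once $h$ is so small that every pulse ends before the next point of $Z$.

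Now $t_k-\tau_j$ is the time belonging to $k$ with $k_j$ increased by one, and $a^*(t)=Gd^*(t-1)$. The compressed periodic solution has queue loads of order $1/\omega$ by Lemma \ref{lem:queue}. Induction over increasing $t_k$, using \eqref{eq:delay} and \eqref{eq:L1}, therefore gives
\[
\int_0^h\big|d_e(t_k+t)-d^*_e(\omega t-|k|_1)\big|\,dt\leq\frac{K_T}\omega\qquad\text{whenever }t_k>-\tau_e,
\]
with $K_T$ independent of $\omega$. For $k=0$ and large $\omega$ we obtain $\int_T^{T+h}|d|\geq ch$, where $c>0$ is half the mean of $|d^*|$. If $h<\min_e\tau_e$, the Cauchy--Schwarz inequality yields
\[
\|f(T+h,\cdot)-z\|^2\geq c^2h\min_ev_e\geq\frac{c^2\min_ev_e}{C_2(1+T)^m}\,\|f_0-z\|^2.
\]
The assertion follows by choosing first $T$ large, then $h$ small, and then $\omega$ large.
\end{proof}

By Theorem \ref{theo:stable}(c), the number of queues in Theorem \ref{theo:two} is minimal.

\subsection{Oscillations for Almost All Velocities}

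The periodic solution above uses equal velocities. With more queues, the oscillation itself exists for almost all velocities. The construction needs an amplifier that the linear theory does not detect, and a device that restores the shape of a wave.

Let $X$ be the space of $5$-periodic integrable functions with mean zero, with the norm $\|\cdot\|_1$ over one period. A \emph{circuit} is a finite sequence of processors together with one input and one output. The inflow of each processor is a real linear combination of the input and the outflows of earlier processors. The output is a real linear combination of the input and all outflows. Through the maps $Q_b$, a circuit defines a map on $X$ that commutes with translations. For a fixed input, the output depends continuously on the transit times, because the $Q_b$ are Lipschitz and translation is continuous in $X$.

The \emph{linear gain} of a circuit is the largest modulus of the output when the input is $1$ and each processor is replaced by multiplication with an arbitrary complex number of modulus at most $1$.

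A signal is \emph{cyclic} if its shifts span $V$. For $n=5$, this means that both of its harmonics are present. The non-cyclic signals thus form two planes in the four-dimensional space $V$.

\begin{lem}\label{lem:amplifier}
Let $u\in V$ be cyclic and $\epsilon>0$. There is a circuit with linear gain less than $\epsilon$ that, for unit transit times, maps $u$ to $u$.
\end{lem}

\begin{proof}
\emph{Step 1: if $u$ is cyclic, $w\in V$ and $\kappa>|w|/|u|$, some circuit with linear gain at most $\kappa$ maps $u$ to $w$.} We unroll the loop in \eqref{eq:convert} and reuse the auxiliary signals, in the manner of a catalyst in quantum information \cite{JP}.

After scaling the output, we may assume $\kappa=1$. Choose $\lambda<1$ with $|w|<\lambda|u|$. Lemma \ref{lem:convert} gives $(w,s)=W(\lambda u,s')$. We build $N$ stages. Each stage applies $W$ to $\lambda/\sqrt N$ times the input and to a list received from the previous stage. The first component of the result is its partial output. The other components pass through a fresh copy of the processors of Lemma \ref{lem:convert}, with margins divided by $\sqrt N$, and go to the next stage. The output is the sum of the partial outputs divided by $\sqrt N$.

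Since $u$ is cyclic, the entries of $s'$ are linear combinations of $u,Su,\dots,S^4u$. We form these combinations from the input by a chain of four processors without queues, and pass them to the first stage with the factor $1/\sqrt N$. For the input $u$, the scaling in Lemma \ref{lem:queue} shows that every stage receives $s'/\sqrt N$ and has partial output $w/\sqrt N$. So the output is $w$.

To bound the linear gain, let $o_i\in\C$ be the partial output of stage $i$ and $\sigma_i$ the complex vector it passes on. The first stage receives a vector $\sigma_0$ with $|\sigma_0|^2\leq K/N$, where $K$ is independent of $N$. Moreover, $|o_i|^2+|\sigma_i|^2\leq\lambda^2/N+|\sigma_{i-1}|^2$. For large $N$ it follows that
\[
\Big|\frac1{\sqrt N}\sum_io_i\Big|^2\leq\sum_i|o_i|^2\leq\lambda^2+\frac KN\leq1.
\]

\emph{Step 2.} Apply one orthogonal map of $V$ to all six signals $y_e$ of \eqref{eq:signals}. For almost every such map, with respect to Haar measure, all six images are cyclic. After scaling, we thus have cyclic signals $y_e$ with $\Pi y=y$ and $|y_e|=|u|$.

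Let $\kappa>1$. Feed the input to six circuits from Step 1 that map $u$ to $y_e$, and apply $\Pi$ to their outputs. Feed the results to six circuits from Step 1 that map $y_e$ to $u$, and average their outputs. The combined circuit maps $u$ to $u$. By the Cauchy--Schwarz inequality, its linear gain is at most $\kappa^2\beta$, where
\[
\beta=\max\big\{|\Pi\xi|/\sqrt6:\ \xi\in\C^6,\ |\xi_e|\leq1\text{ for all }e\big\}.
\]
If $\beta=1$, a maximizer would satisfy $\Pi\xi=\xi$ and $|\xi_e|=1$ for all $e$, contrary to \eqref{eq:flat}. So $\beta<1$. Choose $\kappa>1$ with $\kappa^2\beta<1$, and connect sufficiently many copies in series.
\end{proof}

Let $\phi=(3,3,-2,-2,-2)\in V$. This square wave is cyclic, because $1+\exp(2\pi ij/5)\neq0$ for all $j$. We have $Q_{4/3}\phi=(\frac43,\frac43,\frac43,-2,-2)$, so $\phi$ is a fixed point of
\[
Ra=-\tfrac32\,(Q_{4/3}a)(\cdot+3),\qquad a\in X.
\]
Three queues remove every small distortion of $\phi$, except for a shift in time.

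\begin{lem}\label{lem:restore}
If $a\in X$ and $\|a-\phi\|_1\leq\frac1{25}$, then $R^3a$ is a translate of $\phi$.
\end{lem}

\begin{proof}
The map $R$ has Lipschitz constant $\frac32$, so $a$, $Ra$ and $R^2a$ are all within $\frac1{10}$ of $\phi$. Consider any inflow $g\in X$ within this distance. Its periodic queue $q$ differs from that of $\phi$ by at most $\frac1{10}$, since $|\int_r^t(g-\phi)|\leq\|g-\phi\|_1$ for all $r,t$. The queue of $\phi$ rises from zero with slope $\frac53$ on $[0,2]$ and returns to zero with slope $-\frac{10}3$ on $[2,3]$. We make three observations.
\begin{enumerate}
\item We have $q>0$ on $[0.1,2.9]$. Hence $Rg=-2$ on $(2.1,4.9)$.
\item Suppose $g=-2$ on $(2.1,4.9)$. Since $0<q(2.9)\leq\frac13+\frac1{10}$, the queue empties at a time $t_*\in(2.9,3.1)$ and stays empty until $4.9$. With $\sigma=t_*-3$, we get $Rg=3$ on $(\sigma,1.9)$ and $Rg=-2$ on $(2.1,5+\sigma)$.
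\item Suppose $g=3$ on $(\sigma,1.9)$ and $g=-2$ on $(2.1,5+\sigma)$, for some $|\sigma|<0.1$. Then $q>0$ on $(\sigma,1.9)$, because the inflow exceeds the margin there. By the first two observations, there is $t_*$ with $q>0$ on $(\sigma,t_*)$ and $q=0$ on $[t_*,5+\sigma]$. So $Q_{4/3}g$ equals $\frac43$ on the first interval and $-2$ on the second. Its mean is zero, which forces $t_*=\sigma+3$. Hence $Rg=\phi(\cdot-\sigma)$.
\end{enumerate}
Apply these observations in turn to $g=a$, $g=Ra$ and $g=R^2a$.
\end{proof}

\begin{theo}\label{theo:generic}
There are $m\in\mathbb N$, a matrix $G\in\R^{m\times m}$ with $\rho_0(G)<1$, and positive margins with the following property. For all velocities in an open subset of $(0,\infty)^m$ of full Lebesgue measure, system \eqref{eq:model} has a periodic solution in which $f_m(\cdot,l)$ is a square wave with values $z_m+3$ and $z_m-2$. For almost all velocities, there are such solutions with arbitrarily small period and arbitrarily small queue loads.
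\end{theo}

\begin{proof}
\emph{Step 1: the network.} Take a circuit from Lemma \ref{lem:amplifier} for $u=\phi$, with linear gain less than $(\frac23)^3$. Append three processors with margin $\frac43$, each followed by the factor $-\frac32$. The resulting circuit has linear gain less than $1$. Number its processors $1,\dots,m-1$. We close the loop with a processor $m$ without queue, whose inflow is the output of the circuit and whose outflow is the input. This defines $G$.

If $|(G\xi)_e|\geq|\xi_e|$ for all $e$, then $\xi=\Delta G\xi$ for a diagonal $\Delta$ with $\|\Delta\|\leq1$. The bound on the linear gain gives $\xi_m=0$. Since the circuit has no cycles, $\xi=0$. Hence $\rho_0(G)<1$.

\emph{Step 2: reduction to one equation.} Let $\theta'$ be the transit times in the circuit. For any $\theta'$, the three appended processors act as $R^3$ followed by a translation. By continuity and Lemma \ref{lem:restore}, there is an open cube $\Omega'$ around $(1,\dots,1)$ on which the circuit maps $\phi$ to a translate $\phi(\cdot-F(\theta'))$. The translates of $\phi$ form an embedded circle in $X$ and $\Omega'$ is simply connected, so $F:\Omega'\to\R$ can be chosen continuous. On the convex set $\Omega=\Omega'\times\R$, define
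\[
\Psi(\theta',\theta_m)=F(\theta')+\theta_m.
\]
Suppose that for the given transit times $\tau$ there are $\omega>0$ and $k\in\Z^m$ with
\begin{equation}\label{eq:phase}
\omega\tau-5k\in\Omega,\qquad\Psi(\omega\tau-5k)=0.
\end{equation}
Transit times act on $X$ only modulo $5$. So the network with transit times $\omega\tau$ returns the wave $\phi$ to itself, and it has a $5$-periodic solution with outflow $\phi$ at processor $m$. By Lemma \ref{lem:queue}, compressing time by the factor $\omega$ gives a solution for the transit times $\tau$, with period $5/\omega$ and unchanged amplitudes.

The function $Q_ba$ takes only the value $b$ and values of $a$, and the circuit has no cycles. Therefore all inflows and outflows are bounded by a constant $K$ that depends only on $G$ and the margins. The queue loads are at most $5K/\omega$.

\emph{Step 3: solving \eqref{eq:phase}.} Let $\mathcal N$ be the set of vectors $\tau\in\R^m$ such that $\Psi$ is constant on every segment in $\Omega$ parallel to $\tau$. Equivalently, $\tau\cdot\nabla\Psi=0$ in the sense of distributions. Thus $\mathcal N$ is a linear subspace. It does not contain the last unit vector, so it has measure zero.

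Let $\tau\in(0,\infty)^m\setminus\mathcal N$ have rationally independent components. There are $\theta\in\Omega$ and $h>0$ with $\theta+h\tau\in\Omega$ and $\Psi(\theta)\neq\Psi(\theta+h\tau)$. After changing $\theta_m$, these two values have opposite signs. By Kronecker's theorem, every half-line in direction $\tau$ is dense in $(\R/5\Z)^m$. So there are arbitrarily large $\omega_0$, and $k\in\Z^m$, such that
\[
\omega_0\tau-5k\quad\text{and}\quad(\omega_0+h)\tau-5k
\]
lie in $\Omega$ and $\Psi$ has opposite signs at these points. For fixed $\omega_0,h,k$, this remains true in a neighborhood of $\tau$. Throughout this neighborhood, the intermediate value theorem gives a solution $\omega\in(\omega_0,\omega_0+h)$ of \eqref{eq:phase}.

The union of these neighborhoods is open and has full measure. For each $\tau$ considered above, $\omega$ can be taken arbitrarily large. Both assertions pass to the velocities $v_e=l/\tau_e$.
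\end{proof}

\begin{rem}\label{rem:physical}
The oscillations do not rely on negative fluxes or infinite capacities. Equations \eqref{eq:delay} and \eqref{eq:queue} involve $z$ only through the margins, and for each network the periodic solutions above are uniformly bounded. So we may choose $z$ so large that $f$ and $g_{in}$ are positive along all of them. We may also replace each infinite capacity by a finite one that these solutions never reach.
\end{rem}

\section{Conclusion}

For steady states below capacity, Silkowski's condition $\rho_0(G)<1$ guarantees stability if the network has one queue or if $G$ has at most one row with negative entries. For general inflow matrices it does not. Two queues can sustain an oscillation at equal velocities, and a network with more queues has oscillations for almost all velocities. The stability of all contractive extensions of a matrix $G_0$ is decided exactly by $\rho_2(G_0)\leq1$.

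We have not estimated the size of the network in Theorem \ref{theo:generic}, and we make no claim that the periodic solutions are attracting. It remains open whether two queues suffice in that theorem, and whether two rows with negative entries already allow destabilization.

\begin{thebibliography}{99}

\bibitem{AM} J.~Agler and J.~E. McCarthy, \emph{Pick Interpolation and Hilbert Function Spaces}, AMS, 2002.

\bibitem{AS} M.~Andrews and A.~Slivkins, \emph{Oscillations with TCP-like flow control in networks of queues}, arXiv:0812.1321.

\bibitem{ADR} D.~Armbruster, P.~Degond, and C.~Ringhofer, \emph{A model for the dynamics of large queuing networks and supply chains}, SIAM J. Appl. Math., 66 (2006).

\bibitem{BC} G.~Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkhäuser, 2016.

\bibitem{BCH} G.~Bastin, J.-M. Coron, and A.~Hayat, \emph{Global boundary stabilization of 1d systems of scalar conservation laws}, arXiv:2604.05054.

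\bibitem{BGK} V.~Baumgärtner, S.~Göttlich, and S.~Knapp, \emph{Feedback stabilization for a coupled PDE-ODE production system}, arXiv:1903.11507.

\bibitem{CS} M.~Colombino and R.~S. Smith, \emph{A convex characterization of robust stability for positive and positively dominated linear systems}, arXiv:1508.04983.

\bibitem{CBA} J.-M. Coron, G.~Bastin, and B.~d'Andréa-Novel, \emph{Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems}, SIAM J. Control Optim., 47 (2008).

\bibitem{CN} J.-M. Coron and H.-M. Nguyen, \emph{Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems}, SIAM J. Math. Anal., 47 (2015).

\bibitem{CT} M.~G. Crandall and L.~Tartar, \emph{Some relations between nonexpansive and order preserving mappings}, Proc. Amer. Math. Soc., 78 (1980).

\bibitem{DGHP} C.~D'Apice, S.~Göttlich, M.~Herty, and B.~Piccoli, \emph{Modeling, Simulation, and Optimization of Supply Chains: A Continuous Approach}, SIAM, 2010.

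\bibitem{Datko} R.~Datko, \emph{Extending a theorem of A.~M. Liapunov to Hilbert space}, J. Math. Anal. Appl., 32 (1970).

\bibitem{Douglas} R.~G. Douglas, \emph{On majorization, factorization, and range inclusion of operators on Hilbert space}, Proc. Amer. Math. Soc., 17 (1966).

\bibitem{Doyle} J.~Doyle, \emph{Analysis of feedback systems with structured uncertainties}, IEE Proc. D, 129 (1982).

\bibitem{HVL} J.~K. Hale and S.~M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.

\bibitem{JP} D.~Jonathan and M.~B. Plenio, \emph{Entanglement-assisted local manipulation of pure quantum states}, Phys. Rev. Lett., 83 (1999).

\bibitem{KS} P.~R. Kumar and T.~I. Seidman, \emph{Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems}, IEEE Trans. Automat. Control, 35 (1990).

\bibitem{MT} A.~Megretski and S.~Treil, \emph{Power distribution inequalities in optimization and robustness of uncertain systems}, J. Math. Systems Estim. Control, 3 (1993).

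\bibitem{Shamma} J.~S. Shamma, \emph{Robust stability with time-varying structured uncertainty}, IEEE Trans. Automat. Control, 39 (1994).

\bibitem{Troeng} O.~Troeng, \emph{Five-full-block structured singular values of real matrices equal their upper bounds}, arXiv:2007.05222.

\end{thebibliography}

\end{document}
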